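# Undecidable Cases of Linearizability for Bounded Queues and Priority Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouajjani, Enea and Wang showed that linearizability of finite-state, data-independent priority queues with finitely many priorities is EXPSPACE-complete for an unbounded number of threads. Such implementations have a bounded capacity, and their theorem sets aside the executions in which an insertion answers *full*. We show that the theorem does not extend to the bounded specification. For the same implementations and an unbounded number of threads, linearizability with respect to the priority queue of capacity $K$ is undecidable for every $K\ge2$ when there are at least two priorities. With a single priority, that is, for the bounded FIFO queue, it is undecidable for every $K\ge14$ and Ackermann-hard for every $K\ge1$. If two priorities are incomparable and $K\ge5$, it is undecidable even when only the capacity is checked and *full* answers are unconstrained. All these lower bounds hold for wait-free implementations.

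## 1 Introduction

Concurrent programs exchange work through shared collections, many of which have a fixed capacity. A ring buffer or an array-based heap accepts insertions until its cells are used up, and then answers *full*. The usual correctness condition for such objects is linearizability [11].

With unboundedly many threads, linearizability of finite-state implementations is undecidable for arbitrary regular specifications [6]. Standard collections have behaved better. For implementations that only copy data values, the problem reduces to state reachability for queues and stacks [7]. Bouajjani, Enea and Wang [8] extended this reduction to priority queues with partially ordered priorities.

A finite-state implementation, however, cannot be an unbounded priority queue. If it accepts more sequential insertions than it has shared variables, it loses a value. Appendix D.8 of [8] therefore lets insertions answer *full*, and discards every execution in which one does. The resulting test checks neither that a *full* answer is justified nor that the capacity is respected.

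In this paper, we show that adding these checks can destroy decidability. The table gives the results for a fixed finite set of priorities and an unbounded number of threads.

| Additional checks | Priorities | Capacity | Linearizability |
|---|---|---|---|
| none [8] | any | not checked | EXPSPACE-complete |
| both | at least two | $K\ge2$ | undecidable |
| both | any, even one | $K\ge14$ | undecidable |
| both | any, even one | $K\ge1$ | Ackermann-hard |
| capacity only | two incomparable | $K\ge5$ | undecidable |
| *full* answers only | two incomparable | not checked | undecidable |

The capacity-only specification is data independent and closed under projection. These two properties, on which [8] builds, are thus not sufficient for decidability.

The source of hardness is that a pending insertion and the pending removal of its value form a resource. A linearization may place the pair where it is needed to justify a *full* answer, but it can do so only once. Our implementations simulate a counter machine without enforcing its zero tests, and then give one answer that their own state does not justify. This answer can be linearized exactly when some zero test was wrong.

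With two priorities, the counters are represented by two kinds of pending pairs. With one priority, all such pairs are interchangeable, and a different encoding is needed. We offer the linearization three ways to justify a series of *full* answers, and store the counters in the differences between the numbers of pairs they consume.

Section 2 defines the specifications. Section 3 describes the implementations common to all the reductions. Section 4 gives the reductions and the main theorem, and Section 5 discusses related work. The longer proofs are in the appendix.

## 2 The Bounded Priority Queue ADT

We fix an infinite set $\mathbb D$ of values and a finite non-empty set $\mathbb P$ of priorities with a strict partial order $\prec$.

### 2.1 Executions and Linearizability

There are two methods. The method *put* takes a value and a priority, and is either *accepted* or *rejected* (it answers *full*). The method *rm* returns a value or *empty*. An *execution* is a well-formed sequence of call and return actions. As in [8], we consider executions in which every call returns.

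An execution is *linearizable* w.r.t. a set $S$ of operation sequences if each operation can be given a point between its call and its return so that the resulting sequence belongs to $S$. An implementation is linearizable if all its executions are.

### 2.2 Specifications

Let $K\in\{1,2,\dots\}\cup\{\infty\}$, and let $m$ be an integer with $0\le m\le K$. The specification $\mathsf{BPQ}(m,K)$ consists of the sequences that obey the following rules, starting from an empty queue.

- A put may be accepted only if fewer than $K$ values are stored. It then stores its value with its priority.
- A put may be rejected only if at least $m$ values are stored. It then has no effect.
- A remove may delete and return the oldest value of priority $p$, provided that no stored value has a priority $p'\prec p$.
- A remove may return *empty* only if nothing is stored.

Thus $\mathsf{BPQ}(K,K)$ is the usual priority queue of capacity $K$. It is the bounded FIFO queue when $|\mathbb P|=1$. At the other extreme, $\mathsf{BPQ}(0,\infty)$ is the specification $\mathsf{SeqPQ}$ of [8] with rejected puts ignored.

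All these specifications are data independent in the sense of [8, 17]. Moreover, $\mathsf{BPQ}(0,K)$ is closed under projection: erasing all operations on some values preserves the rules.

### 2.3 Finite-State Implementations

We use the class $\mathcal C$ of [7, 8]. An implementation in $\mathcal C$ has finitely many shared variables, and each invocation has finitely many local variables. Variables hold Booleans or elements of $\mathbb D$, and the latter can be copied but not tested. As in the hardness proof of [8], programs may make nondeterministic choices and group statements into atomic steps. Over finitely many data values, such an implementation is a vector addition system with states (VASS), whose counters record how many threads are in each local state.

**Theorem 1 ([8]).** *There is a finite automaton over call and return actions, using finitely many data values, such that a data-independent implementation without rejected puts is linearizable w.r.t. $\mathsf{SeqPQ}$ iff the automaton accepts none of its executions.*

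The automata of [8] have registers for priorities, which can be eliminated because $\mathbb P$ is finite. Our lower bounds do not use Theorem 1.

## 3 Simulating Counter Machines with One Unjustified Answer

### 3.1 Counter Machines

A *two-counter machine* $M$ is a finite automaton over the instructions $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{zero}_i$, for $i\in\{1,2\}$. At each position of a word $\iota$, the counter $c_i$ is the number of preceding $\mathit{inc}_i$ minus the number of preceding $\mathit{dec}_i$. The word is *nonnegative* if no counter is ever negative. It is *exact* if, in addition, $c_i=0$ at every $\mathit{zero}_i$.

We assume that every accepted word ends with $\mathit{zero}_1\,\mathit{zero}_2$. It is undecidable whether $M$ accepts an exact word [16].

### 3.2 Scripted Implementations

Fix $m$ and $K$. Let $K_0=K$ if $K$ is finite, and $K_0=\max(m,2)$ otherwise. Our implementations keep a priority queue with $K_0$ cells, called the *core*, in shared variables.

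Each operation chooses a *role* from a finite set and executes three atomic steps: *begin*, *access* and *end*. A role may have one further step, *idle*, between begin and access. The access applies the operation to the core, choosing any outcome that $\mathsf{BPQ}(m,K)$ allows and that leaves at most $K_0$ values stored. Such an outcome always exists, since $m\le K_0\le K$. The operation returns this outcome after its end step.

Every step emits a letter from a finite alphabet. The letter records the role, the method, the priority of a put, and the name of the step. For an access, it also records the outcome: accepted, rejected, empty, or the priority of the removed value.

A *script* is a regular language $L$ over these letters. Each step feeds its letter to a deterministic automaton for $L$, whose state is shared. The script never blocks a step. Its only effect is to enable one exceptional access, the *bluff*. Each implementation uses one of two kinds.

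- **Rejection.** If the letters emitted so far form a word of $L$ and the next step is the access of a put of role *bluff*, this put is rejected without consulting the core.
- **Elimination.** The first put to begin with role *bluff* copies its argument to a shared variable. If the letters emitted so far form a word of $L$ and the next step is the access of a remove of role *bluff*, this remove takes that value and sets a flag. On seeing the flag at its own access, that put is accepted. Neither operation touches the core.

When elimination is used, every word of $L$ contains exactly one begin, and no access, of a put of role *bluff*. Both kinds of bluff send the automaton to a rejecting sink, so a run contains at most one bluff.

The resulting implementation $\mathcal I_L$ belongs to $\mathcal C$. It is wait-free, since each operation takes at most four steps. In particular, it satisfies the progress assumption of [8].

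**Notation for scripts.** A *short* operation has a dedicated role, and its steps are consecutive in the script. We use four kinds:

- $P_i$, an accepted put of priority $p_i$, whose value is called a *short value*;
- $R_i$, a remove returning a value of priority $p_i$;
- $F$, a rejected put;
- $E$, a remove returning *empty*.

A *helper* is an accepted put that is not short, together with the remove that returns its value. For a role $\rho$ used for helpers:

- $\mathrm{open}(\rho)$ denotes the begin steps of a put and a remove of role $\rho$;
- $\mathrm{in}(\rho)$ and $\mathrm{out}(\rho)$ denote successful accesses of such a put and such a remove;
- $\mathrm{close}(\rho)$ denotes the end step of such a remove.

The put of a helper never ends within a script. So both operations of a helper are pending as long as it is *open*, that is, opened and not yet closed.

### 3.3 Repairing a Bluff

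Consider a run with a bluff. Take the operations that accessed the core before the bluff, together with the one or two operations involved in it. A *repair* gives each of them a point between its begin and end steps, and before the first step that follows the bluff. The resulting sequence must belong to $\mathsf{BPQ}(m,K)$ and lead to the state that the core has at the bluff.

Each reduction associates script words to the words $\iota$ accepted by $M$, and takes $L$ to be the set of all these script words. We establish three properties.

- **(N)** If a run emits a script word for $\iota$, then $\iota$ is nonnegative.
- **(R)** If $\iota$ is nonnegative but not exact, every run that emits a script word for $\iota$ and then bluffs has a repair.
- **(V)** If $\iota$ is exact, some execution of $\mathcal I_L$ is not linearizable.

**Lemma 2.** *If (N), (R) and (V) hold, then $\mathcal I_L$ is linearizable w.r.t. $\mathsf{BPQ}(m,K)$ iff $M$ accepts no exact word.*

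*Proof.* One direction is (V). For the other, suppose that $M$ accepts no exact word. A run without a bluff is linearized by the order of its accesses. A run with a bluff has a repair, by (N) and (R). The repair ends in the state of the core, so the remaining operations can follow it in the order of their accesses. ∎

To prove (V) we use *tight* runs. In a tight run all inserted values are distinct, each call is immediately followed by its begin step, and each end step is immediately followed by its return. In any linearization of a tight run, the short operations appear in script order. A helper is *stored at* an operation if its put precedes that operation in the linearization and its remove follows it. A helper that is closed before a short operation, or opened after it, cannot be stored at it.

## 4 Reducing Counter Machines to Linearizability

### 4.1 Two Priorities

Assume $m\ge1$ and $K\ge2$, and fix distinct priorities $p_1,p_2$ with $p_2\not\prec p_1$. If $p_1\prec p_2$, assume also that $m\ge2$ and $K<\infty$.

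Counter $i$ is the number of open helpers of role $\mathit{count}_i$, which have priority $p_i$. We need a test that only a helper of priority $p_i$ can pass. For example, let $m=K=2$ and consider

$$P_2\cdot P_1R_1\cdot F\cdot P_1R_1\cdot R_2 .$$

The operation $F$ requires a helper. There is no room for one at either $P_1$, so the helper enters and leaves between them. It thereby overtakes the value of priority $p_2$, so its own priority is not $p_2$.

In general, the test $T_i$ uses a helper of role $\mathit{spare}_i$ and priority $p_i$, whose accesses we write in and out. Let $j=3-i$. If $p_i\not\prec p_j$, then $T_i$ is the *burst*

$$T_i=\mathrm{in}\cdot\big(P_jR_j\cdot P_j^{\,m-1}\,F\,R_j^{\,m-1}\big)^{+}\cdot\mathrm{out}.$$

Otherwise $i=1$ and $p_1\prec p_2$, and $T_1$ is the *gate*

$$T_1=P_2^{\,m-1}\cdot W\cdot\mathrm{in}\cdot F\cdot\mathrm{out}\cdot W\cdot R_2^{\,m-1},\qquad W=P_1^{\,K-m+1}R_1^{\,K-m+1}.$$

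The script words for $\iota$ are obtained by the substitution

$$\begin{aligned}
\mathit{inc}_i&\mapsto \mathrm{open}(\mathit{count}_i)\cdot\mathrm{in}(\mathit{count}_i)\cdot\mathrm{out}(\mathit{count}_i),\\
\mathit{dec}_i&\mapsto \mathrm{close}(\mathit{count}_i),\\
\mathit{zero}_i&\mapsto E\cdot\mathrm{open}(\mathit{spare}_i)\cdot T_i\cdot E,
\end{aligned}$$

followed by the *ending*, which is $E\cdot P_2^{\,m-1}$ and then the begin step of a put of role *bluff*. The bluff is a rejection.

Intuitively, each test brings the one helper it needs, and the bluff needs one more. A wrong zero test can use a counter helper instead, which saves its spare helper for the bluff. The proof is in Appendix A.

**Lemma 3.** *Under the assumptions of this subsection, the script satisfies (N), (R) and (V).*

### 4.2 One Priority

Assume $14\le m=K<\infty$. The script uses a single priority, so we drop the subscripts of $P$ and $R$.

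All helpers are opened at the start. A sequence of short operations, the *frame*, then runs concurrently with rejected puts $F_1,\dots,F_r$. Each $F_k$ needs five or six helpers. The capacity forces these to come from two *packets* of at most three helpers each, and $F_k$ shares one packet with $F_{k+1}$. The position of this packet in the FIFO order carries a state from $F_k$ to $F_{k+1}$. We use three states, called *tracks*.

**Tracks.** Let $Q=\{0,1,2\}$, $\mathit{Lo}_i=\{s\in Q:s<i\}$ and $\mathit{Hi}_i=Q\setminus\mathit{Lo}_i$. Replace each instruction of $\iota$ by a list of subsets of $Q$:

$$\begin{aligned}
\mathit{inc}_i&\mapsto(\emptyset,\;Q,\;\mathit{Lo}_i,\;\mathit{Hi}_i),\\
\mathit{dec}_i&\mapsto(\emptyset,\;Q,\;\mathit{Hi}_i,\;\mathit{Lo}_i),\\
\mathit{zero}_i&\mapsto(\emptyset,\;\mathit{Lo}_i,\;\emptyset,\;\mathit{Lo}_i,\;\emptyset,\;\mathit{Hi}_i,\;\emptyset,\;\mathit{Hi}_i).
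\end{aligned}$$

Append a final $\emptyset$, and call the result $A_1,\dots,A_r$. Writing $[\cdot]$ for the indicator of a condition, define for $s\in Q$

$$\pi_0(s)=K-10+2s,\qquad \pi_k(s)=\pi_{k-1}(s)+K-6+[s\in A_k].$$

We also set $\pi_{-1}(2)=0$.

Both differences $\pi_k(i)-\pi_k(i-1)$ equal 2 between instructions. An instruction on counter $i$ changes only the $i$-th difference. Its successive values are $2,2,1,2$ for $\mathit{inc}_i$, $2,2,3,2$ for $\mathit{dec}_i$, and $2,1,1,0,0,1,1,2$ for $\mathit{zero}_i$. Hence

$$\pi_k(0)\le\pi_k(1)\le\pi_k(2)\le\pi_k(0)+5. \tag{1}$$

Tracks $i-1$ and $i$ *meet*, meaning that $\pi_k(i-1)=\pi_k(i)$, inside every $\mathit{zero}_i$. No other meetings occur.

**The frame.** The frame is at *position* $(a,b)$ when it has performed $a$ removes and $b$ puts. Let

$$O_k(s)=\big(\pi_{k-1}(s),\,\pi_k(s)\big),\qquad B_k=\big(\pi_{k-1}(2),\,\pi_{k-1}(2)+K-3\big).$$

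The frame starts at $(0,0)$ and visits

$$B_0,\ O_1(0),\,O_1(1),\,O_1(2),\ B_1,\ \dots,\ O_r(0),\,O_r(1),\,O_r(2),\ B_r .$$

Between consecutive positions of this list, it performs the removes first and then the puts. After $B_r$ it removes its remaining values. It holds $K-6+[s\in A_k]$ values at $O_k(s)$, and $K-3$ values at $B_k$.

The rejected put $F_k$ begins just after the frame reaches $O_k(0)$, and ends just before the frame leaves $O_k(2)$. These puts share a role of their own.

**Routes.** A *route* is a sequence $\mathbf s=(s_1,\dots,s_r)$ of tracks. It is *feasible* if $\pi_k(s_{k+1})\le\pi_k(s_k)$ for all $1\le k<r$, and *smooth* if equality always holds. So a feasible route may move down at any time, but it moves up only from $i-1$ to $i$ inside a $\mathit{zero}_i$.

An index $k$ is *cheap* for $\mathbf s$ if $A_k$ is the third set of an increment or a decrement and $s_k\in A_k$. Let $\sigma(\mathbf s)$ be the number of cheap indices, and let

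$$\mathrm{cost}(\mathbf s)=3(r+1)-\sigma(\mathbf s).$$

A smooth route has a *schedule*, which inserts the $F_k$ and $\mathrm{cost}(\mathbf s)$ helpers into the frame. The helpers form packets $0,\dots,r$. Packet $k$ has two helpers if $k+1$ is cheap, and three otherwise. Packet 0 is put right after put number $\pi_0(s_1)$ of the frame. At each position $O_k(s_k)$, the schedule does the following:

1. It puts helpers of packet $k$ until $K$ values are stored.
2. It performs $F_k$.
3. It removes packet $k-1$.
4. It puts the rest of packet $k$.

Packet $r$ is removed right after remove number $\pi_r(s_r)$ of the frame.

The next lemma shows that routes describe how many helpers are needed (see Appendix B).

**Lemma 4.** *The frame is well defined, and the following hold.*

1. *The schedule of every smooth route belongs to $\mathsf{BPQ}(K,K)$ and ends with an empty queue.*
2. *Take a linearization of a tight run containing the frame and the $F_k$, in which every other value accepted before the frame ends belongs to a helper of the same priority. Then, for some feasible route $\mathbf s$, at least $\mathrm{cost}(\mathbf s)$ helpers are put before the last put of the frame.*

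**Costs and counters.** Regard an increment or a decrement as taking effect at its third set. Let $\Phi_k(s)=\sum_{1\le i\le s}c_i$, with the counters evaluated after index $k$, and let $J$ be the number of increments in $\iota$.

At the third set of an increment, $[s\in A_k]=1-(\Phi_k(s)-\Phi_{k-1}(s))$. At the third set of a decrement, $[s\in A_k]=-(\Phi_k(s)-\Phi_{k-1}(s))$. At every other index, $\Phi_k=\Phi_{k-1}$. Summing along a route, and using $\Phi_0=0$, gives

$$\sigma(\mathbf s)=J-\Phi_r(s_r)+\sum_{k=1}^{r-1}\big(\Phi_k(s_{k+1})-\Phi_k(s_k)\big). \tag{2}$$

A move from track $i-1$ to track $i$ thus contributes exactly the current value of $c_i$.

**The script.** A script word for $\iota$ opens an arbitrary number of helpers, all of one role, and never closes them. It then follows the schedule of the constant route $\mathbf 2=(2,\dots,2)$. The helpers and the $F_k$ access the core where this schedule places them. The word ends with $E\cdot P^{K-1}$ and the begin step of a put of role *bluff*. The bluff is a rejection.

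To keep the counters nonnegative, we use removes of role $\mathit{count}_i$, which have an idle step. Each $\mathit{inc}_i$ adds the begin step of such a remove to the script, and each $\mathit{dec}_i$ adds the idle step of one. These removes do not access the core within the script.

Cut the word on reaching $O_k(0)$, for each index $k$ that starts an instruction and for $k=r$. At every cut the tracks are at distance 2 and the stored packet has three helpers. The factor between two consecutive cuts therefore depends only on the instruction. We place the instruction's begin or idle step at the start of this factor. The script is then a homomorphic image of the language of $M$, with a regular prefix and a fixed suffix, so it is regular.

**Lemma 5.** *If $14\le m=K<\infty$, this script satisfies (N), (R) and (V).*

The proof, in Appendix B, combines Lemma 4 with (2).

### 4.3 Checking Only the Capacity

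Assume $m=0$ and $5\le K<\infty$, and let $p_1,p_2$ be incomparable. Helpers are now never needed to justify an answer. However, each of them must pass through the queue, and we make the opportunities to do so scarce.

The script starts with $P_1P_2$. All its other short operations occur in *slots*. The *shared* slot $S$ and the *private* slots $S_1,S_2$ are

$$S=P_2\,P_1^{K-4}\,R_1^{K-4}\,R_2,\qquad S_i=P_i^{K-3}R_i^{K-3}.$$

Between slots, one short value of each priority is stored. After the last put of a slot, $K-1$ short values are stored.

A helper of priority $p_i$ can *use* $S$ or $S_i$: it is put at the start of the slot and removed right after the first $R_i$. We write $S[\rho]$ for $S$ with $\mathrm{in}(\rho)$ and $\mathrm{out}(\rho)$ inserted in this way.

For $\iota=\iota_1\cdots\iota_n$, let

$$G_j=\begin{cases}\mathrm{open}(\mathit{count}_i)\cdot S[\mathit{count}_i]&\text{if }\iota_j=\mathit{inc}_i,\\ \mathrm{close}(\mathit{count}_i)&\text{if }\iota_j=\mathit{dec}_i,\\ S_i&\text{if }\iota_j=\mathit{zero}_i,\end{cases}$$

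where helpers of role $\mathit{count}_i$ have priority $p_i$. The script word is

$$P_1P_2\cdot\mathrm{open}(g_1)\cdot\prod_{j=1}^{n}\Big(G_j\cdot\mathrm{open}(g_{j+1})\cdot S[g_j]\cdot\mathrm{close}(g_j)\Big).$$

For $j\le n$, the helper $g_j$ has priority $p_2$ if $\iota_j=\mathit{zero}_1$, and $p_1$ otherwise. Its role consists of its priority and the parity of $j$, which distinguishes it from every other open helper. The last helper $g_{n+1}$ has priority $p_1$ and role *bluff*, and the bluff is its elimination. A finite transducer produces this word from $\iota$, so the script is regular.

There is one more helper than there are shared slots, so some helper has to use a private slot. This is possible only at a wrong zero test (see Appendix C).

**Lemma 6.** *Under the assumptions of this subsection, the script satisfies (N), (R) and (V). The execution witnessing (V) contains no rejected put.*

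### 4.4 Undecidability Result

**Theorem 7.** *Fix $\mathbb P$, $m$ and $K$. For an unbounded number of threads, it is undecidable whether a wait-free implementation in $\mathcal C$ is linearizable w.r.t. $\mathsf{BPQ}(m,K)$, in each of the following cases:*

- *(a) $14\le m=K<\infty$;*
- *(b) $|\mathbb P|\ge2$ and $2\le m\le K<\infty$;*
- *(c) $\mathbb P$ has two incomparable priorities, $m\ge1$ and $2\le K\le\infty$;*
- *(d) $\mathbb P$ has two incomparable priorities, $m=0$ and $5\le K<\infty$.*

*Case (d) also holds if the executions containing a rejected put are discarded.*

*Proof.* Combine Lemma 2 with Lemma 5 for (a), Lemma 3 for (b) and (c), and Lemma 6 for (d). ∎

**Corollary 8.**

1. *In the cases of Theorem 7, no finite automaton characterizes the violations of $\mathsf{BPQ}(m,K)$ in the manner of Theorem 1.*
2. *If $\mathbb P$ has two incomparable priorities and $5\le K\le\infty$, linearizability of implementations in $\mathcal C$ w.r.t. $\mathsf{BPQ}(m,K)$, with unboundedly many threads, is decidable iff $(m,K)=(0,\infty)$.*

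*Proof.* Whether such an automaton accepts an execution of an implementation in $\mathcal C$ is an instance of VASS reachability, which is decidable [15]. This gives the first claim.

For the second, cases (c) and (d) cover every pair except $(0,\infty)$. For that pair, erase the rejected puts from all executions. The resulting set is data independent. It is still generated by a VASS over finitely many values, since a put can guess at its call whether it will be rejected. Theorem 1 and the decidability of VASS reachability now apply. ∎

Two further bounds are proved in Appendix D. The first shows that any check on *full* answers rules out the EXPSPACE bound of [8]. The second shows that, for finite capacity, the undecidability requires unboundedly many threads.

**Theorem 9.** *For every $\mathbb P$ and all $1\le m\le K\le\infty$, linearizability of wait-free implementations in $\mathcal C$ w.r.t. $\mathsf{BPQ}(m,K)$ is Ackermann-hard for an unbounded number of threads.*

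**Proposition 10.** *For fixed $\mathbb P$, $m$ and finite $K$, and a fixed number of threads, linearizability of implementations in $\mathcal C$ w.r.t. $\mathsf{BPQ}(m,K)$ is in PSPACE.*

For the usual specification $\mathsf{BPQ}(K,K)$ with unboundedly many threads, we leave decidability open when $K=1$, and when $|\mathbb P|=1$ and $K\le13$. The constant 14 has not been optimized. We also leave open the capacity-only problem for totally ordered priorities.

## 5 Related Work

For arbitrary regular specifications, linearizability of finite-state implementations is EXPSPACE-complete with a bounded number of threads [5, 10], and undecidable otherwise [6]. The undecidability proof of Bouajjani, Emmi, Enea and Hamza [6] is the closest earlier work. We borrow from it the ideas of representing counters by pending operations and of making wrong zero tests linearizable. There the specification is designed for the reduction. Here it is a fixed, standard data type, and the implementations are data independent. We know of no earlier undecidability result in this setting.

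The reductions to reachability in [7, 8] rely on data independence [2, 17] and concern unbounded collections. Theorem 7(a) shows that the result of [7] for FIFO queues, like that of [8], has no counterpart for capacities $K\ge14$. Recent algorithms for checking a single execution [1, 13] also treat unbounded collections. Aksenov et al. [3] study bounded queues, but their lower bounds concern the memory used by implementations.

Storing counters in the costs of competing runs, as in Section 4.2, is an idea from undecidability proofs for weighted automata [4]. Hofman, Mayr and Totzke [12] use weighted automata to show that trace inclusion of one-counter nets is undecidable. What is new in Section 4.2 is that such runs can be realized using only the FIFO order and the capacity of one queue.

## A Proof of Lemma 3

**(N).** The core is empty between instructions, holds $m$ values at each $F$, and never holds more than $K_0$ values. In a burst, the helper does not block $R_j$, because $p_i\not\prec p_j$. In a gate, nothing blocks the values of priority $p_1$, and they are gone before the first $R_2$. So the core can produce every outcome that the script prescribes.

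The only step that may be unavailable is $\mathrm{close}(\mathit{count}_i)$. It needs an open helper of that role, and there are $c_i$ of them. Hence the script words for $\iota$ can be emitted exactly when $\iota$ is nonnegative.

**(R).** Take a $\mathit{zero}_i$ at which $c_i>0$. Let $x$ be a helper of role $\mathit{count}_i$ that is open during this test, and let $y$ be the spare helper of the test. Start from the order of accesses, and make two changes.

First, move the operations of $x$ to the places of those of $y$. This is legal, because $x$ and $y$ have the same priority and $x$ originally passed through an empty queue.

Second, put $y$ right after the $E$ of the ending, and remove it right after the bluff. The helper $y$ is still open there, and $m$ values are now stored at the bluff. The removal of $y$ is legal: it is the oldest stored value, all the others have priority $p_2$, and $p_2\not\prec p_i$. The final state is that of the core.

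**(V).** Let $\iota$ be exact. The number $H$ of helpers depends only on $\iota$. Take a tight run in which every burst has $H+1$ repetitions. After the bluff, let the pending operations finish. Suppose that this execution has a linearization.

Exactly $m-1$ short values are stored at each $F$ and at the bluff, so some helper is stored there. We claim that every test $T_i$ has an $F$ at which a helper of priority $p_i$ is stored.

- In a burst, a helper of priority $p_j$ is stored at no more than one $F$. Otherwise a pair $P_jR_j$ would overtake it. Since there are $H+1$ occurrences of $F$, the claim follows.
- In a gate, $K$ short values are stored after the last put of each $W$, so no helper is stored at either of these puts. A helper stored at $F$ therefore enters and leaves between them. It overtakes the first value of priority $p_2$, which exists because $m\ge2$. So its priority is $p_1$.

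Since $\iota$ is exact, no helper of role $\mathit{count}_i$ is open during $T_i$. Each test therefore stores a spare helper. Both counters are zero at the end, so a spare helper is also stored at the bluff. These helpers are pairwise distinct, because operations $E$ separate the tests from each other and from the bluff. But there are only as many spare helpers as tests, a contradiction. ∎

## B Proofs of Lemmas 4 and 5

### B.1 Proof of Lemma 4

**The frame.** For $0\le k\le r$, we have $K-6\le\pi_k(2)-\pi_{k-1}(2)\le K-5$. With (1) and $K\ge14$, this gives

$$\pi_{k-1}(2)<\pi_k(0)\le\pi_k(2)<\pi_{k-1}(2)+K-3, \tag{3}$$

and, for $k<r$,

$$\pi_{k+1}(0)\ge\pi_{k-1}(2)+2(K-6)-5\ge\pi_{k-1}(2)+K-3. \tag{4}$$

By (1), (3) and (4), both coordinates are non-decreasing along the list of positions. By (1) and (3), the first coordinate of each position is at most the second coordinate of the preceding one. So every prescribed remove has a value to return. Since removes are performed before puts, the frame never holds more than $K-3$ values.

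**Item 1.** Let $h_k$ be the size of packet $k$. Let $\gamma_0=\pi_0(s_1)$, and $\gamma_k=\pi_k(s_k)$ for $k\ge1$. By smoothness, $O_k(s_k)=(\gamma_{k-1},\gamma_k)$.

So packet $k$ is put when the frame has made exactly $\gamma_k$ puts, and removed when it has made exactly $\gamma_k$ removes. Removing the helpers of each packet in their order of insertion therefore respects the FIFO order.

Next, we check that

$$h_{k-1}+h_k\ge 6-[s_k\in A_k].$$

This is clear if both sizes are 3. If $h_{k-1}=2$, then $k$ is cheap, so $s_k\in A_k$ and $h_k=3$. If $h_k=2$, then $k+1$ is cheap, so $A_k=Q$ and $h_{k-1}=3$.

On reaching $O_k(s_k)$, the queue holds $K-6+[s_k\in A_k]+h_{k-1}<K$ values. By the inequality above, packet $k$ is large enough to bring this number to $K$, so $F_k$ is legal. Outside steps 1–3, at most three helpers and $K-3$ frame values are stored. Hence the capacity is never exceeded. All values are eventually removed.

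**Item 2.** Define the *gap* of a helper as the number of frame puts linearized before its put. The FIFO order has two consequences at a position $(a,b)$:

- every stored helper has its gap in $[a,b]$;
- every helper whose gap lies strictly between $a$ and $b$ is stored.

For $0\le k\le r$, let $Z_k$ be the set of helpers whose gap $g$ satisfies $\pi_{k-1}(2)<g\le\pi_k(2)$. These sets are disjoint. By (3), their members are put before the last put of the frame, and all of $Z_k$ is stored at $B_k$. The frame holds $K-3$ values there, so $|Z_k|\le3$.

The operation $F_k$ is linearized at a position $(a,b)$ that the frame visits between $O_k(0)$ and $O_k(2)$. Since removes are performed before puts, there is a track $s_k$ with $\pi_{k-1}(s_k)\le a$ and $b\le\pi_k(s_k)$. Let

- $u_k$ be the number of helpers in $Z_{k-1}$ with gap at least $\pi_{k-1}(s_k)$;
- $v_k$ be the number of helpers in $Z_k$ with gap at most $\pi_k(s_k)$.

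By (3), every helper stored at $F_k$ is counted by $u_k$ or $v_k$. Of the $K$ values stored there, at most $K-6+[s_k\in A_k]$ belong to the frame. Therefore

$$|Z_{k-1}|+|Z_k|\ \ge\ u_k+v_k\ \ge\ 6-[s_k\in A_k]. \tag{5}$$

Both $u_k$ and $v_k$ are at most 3, so both are at least 2. For $k<r$, we get $v_k+u_{k+1}\ge4>|Z_k|$, so some helper is counted by both $v_k$ and $u_{k+1}$. Its gap $g$ satisfies $\pi_k(s_{k+1})\le g\le\pi_k(s_k)$. Hence the route $\mathbf s=(s_1,\dots,s_r)$ is feasible.

If $A_k=\emptyset$, then (5) forces $|Z_{k-1}|=|Z_k|=3$. This accounts for all the sets $Z_j$ except the pairs $Z_{k-1},Z_k$ for which $A_k$ is the third set of an increment or a decrement. These pairs are disjoint. By (5), such a pair contains at least five helpers if $k$ is cheap, and six otherwise. Summing gives

$$\sum_{k=0}^{r}|Z_k|\ \ge\ 3(r+1)-\sigma(\mathbf s)=\mathrm{cost}(\mathbf s).\qquad∎$$

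### B.2 Proof of Lemma 5

Let $N=\mathrm{cost}(\mathbf 2)$. This is the number of helpers that pass through the core within the script. By (2), $\sigma(\mathbf 2)=J-\Phi_r(2)$.

**(N).** Each idle step of role $\mathit{count}_i$ is preceded by the begin step of the same operation, and each operation has only one idle step. So no prefix of $\iota$ has more $\mathit{dec}_i$ than $\mathit{inc}_i$.

**(R).** Take a $\mathit{zero}_i$ at which $c_i=c>0$. Let $\mathbf s$ follow track $i-1$ until the two tracks meet inside this instruction, and track $i$ afterwards. This route is smooth. By (2) and nonnegativity,

$$\sigma(\mathbf s)=J-\Phi_r(i)+c\ >\ J-\Phi_r(2)=\sigma(\mathbf 2).$$

So $\mathrm{cost}(\mathbf s)\le N-1$.

The $N$ helpers are open from before the frame until after the bluff, so they may be placed anywhere in this period. Linearize the frame, the $F_k$ and $\mathrm{cost}(\mathbf s)$ helpers by the schedule of $\mathbf s$. This is legal by Lemma 4(1), and it places each $F_k$ between its begin and end steps.

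Put one further helper right after $E$, and remove it right after the bluff. Then $K$ values are stored at the bluff, and this helper is the oldest. Any remaining helpers pass one at a time through the empty queue just before the frame. The final state is that of the core.

**(V).** Let $\iota$ be exact. Take a tight run that opens exactly $N$ helpers, emits the script word and bluffs. It exists by Lemma 4(1) and nonnegativity. Let the bluffing put return, empty the core with $K-1$ short removes, and let the pending operations finish. The removes of role $\mathit{count}_i$ all return *empty*.

Suppose that this execution has a linearization, and let $\mathbf s$ be the feasible route given by Lemma 4(2). No term of the sum in (2) is positive. For a move down, this holds because the counters are nonnegative. For a move up from $i-1$ to $i$, it holds because the move occurs inside a $\mathit{zero}_i$, where $c_i=0$. Since $\Phi_r=0$, we obtain $\sigma(\mathbf s)\le J=\sigma(\mathbf 2)$, that is, $\mathrm{cost}(\mathbf s)\ge N$.

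So all $N$ helpers are put before the last put of the frame, and must be removed before $E$. Only $K-1$ values are then stored at the bluff, a contradiction. ∎

## C Proof of Lemma 6

Consider a slot used by at most one helper. At most $K$ values are stored. Each priority is served in FIFO order, and neither blocks the other. So the slot is legal, and the state after it does not depend on whether a helper used it.

**(N).** As in Appendix A, only a step $\mathrm{close}(\mathit{count}_i)$ can be unavailable. The script word can thus be emitted exactly when $\iota$ is nonnegative.

**(R).** Let $\iota_k=\mathit{zero}_i$ with $c_i>0$. Let $x$ be a helper of role $\mathit{count}_i$ that is open during $G_k$. It was opened in some $G_j$ with $j<k$. Reassign the slots as follows:

- $x$ uses the private slot $G_k$;
- $g_j$ uses the shared slot in $G_j$, which $x$ has left;
- for $j\le l\le n$, the helper $g_{l+1}$ uses the shared slot that $g_l$ has left.

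Every helper, including $g_{n+1}$, now uses a slot during which it is open, and no slot is used twice. This is a repair.

**(V).** Let $\iota$ be exact, with $J$ increments. Take a tight run that emits the script word and bluffs, and let the pending operations finish. No put is rejected. Suppose that this execution has a linearization, and let $x$ be a helper of priority $p_i$.

The helper $x$ is put after the first short value of priority $p_i$. It is put before the last one, because $x$ is removed and that value never is. So $x$ is put between two consecutive short values $y,y'$ of priority $p_i$.

Consider the slot that puts $y'$. It is a shared slot or a copy of $S_i$. The value $y$ is removed after the last put of this slot. By the FIFO order, so is $x$. Hence $x$ is stored at that put, and is therefore open during the slot.

The slot cannot be private. Indeed, if $G_k=S_i$, then exactness implies that the only open helpers are $g_k$ and helpers of role $\mathit{count}_{3-i}$. None of them has priority $p_i$.

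So every helper is stored at the last put of some shared slot, where there is room for only one. There are $J+n$ shared slots and $J+n+1$ helpers, a contradiction. ∎

## D Proofs of Theorem 9 and Proposition 10

### D.1 Proof of Theorem 9

Let $M$ be a finite automaton over $\mathit{inc}_i$ and $\mathit{dec}_i$, for any number of counters. Deciding whether $M$ accepts a nonnegative word that ends with all counters at zero is the VASS reachability problem, which is Ackermann-hard [9, 14].

Use the increments, the decrements and the ending of Section 4.1, with one role per counter and a single priority throughout. The core needs only $m$ cells. As in Appendix A, a script word can be emitted exactly when its instruction word is nonnegative.

If some counter is positive at the end, then some helper is still open. Putting it right after $E$ and removing it right after the bluff gives a repair.

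If all counters are zero, every helper is closed before $E$. In any linearization of a tight run, only $m-1$ values would then be stored at the bluff. So that run is not linearizable.

By the argument of Lemma 2, the implementation fails to be linearizable iff the reachability instance is positive. The reduction takes elementary time. ∎

### D.2 Proof of Proposition 10

We combine the subset construction of [5] with data independence. It suffices to consider executions whose puts have distinct arguments [2, 8]. Let $t$ be the number of threads.

A *candidate* for a prefix of an execution is a state of the specification together with, for each pending operation, either its linearized result or a mark saying that it is not yet linearized. A monitor keeps the set of all candidates consistent with the prefix. A call adds an unlinearized operation. A return keeps the candidates with the matching result. After each action, the set is closed under linearizing pending operations. A completed execution is linearizable iff the final set is non-empty.

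Call a value *live* if its put is pending, or if its put has returned as accepted and no remove has yet returned the value. Only live values occur in candidates. While some candidate exists, each live value is stored in it or is attached to a pending operation. So at most $K+t$ values are live.

We can therefore name the live values from a fixed finite set. When a value stops being live, we replace its copies in the implementation's variables by a symbol $\bot$ and release its name. Returning $\bot$ empties the candidate set. Once the set is empty it stays empty, and values no longer matter.

The monitor has constant size, and a configuration of its product with the implementation has polynomial size. Reachability of a configuration with no candidate and no pending operation is thus decidable in PSPACE. ∎
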